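# A Short Proof of Linear Convergence for Variance-Reduced Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Wang, Zhang and Gu (2017) for stochastic variance-reduced gradient descent on factorized low-rank matrices. The proof needs no semidefinite lifting, no projected Lipschitz property and no variance estimate. It rests on the three-point identity for Bregman divergences and on one cancellation between the loss and the regularizer. We obtain the original contraction factor and statistical error under the original conditions, on a ball of twice the radius. The original proof assumes that the iterates never leave this ball, and we show that the printed statement is false without some such restriction. We therefore prove the bound on the event that the iterates stay, and bound the probability that they leave. With a one-line reset added to the algorithm, the bound holds exactly as printed.

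## 1 Introduction

A common way to estimate a rank-$r$ matrix $X^*$ is to write the unknown as $UV^\top$ and run a gradient method on the two factors. Wang, Zhang and Gu (2017), henceforth WZG, combined this approach with the stochastic variance-reduced gradient (SVRG) method of Johnson and Zhang (2013). Their main result, Theorem 4.7, covers any loss with restricted strong convexity and smoothness. It states that, from a good initial point, the expected squared error decreases geometrically down to the statistical error.

Their proof uses seven lemmas, three of them imported from earlier papers. It builds auxiliary row and column subspaces, proves a co-coercivity inequality projected onto them, and lifts the problem to positive semidefinite matrices in order to apply two distance inequalities of Tu et al. (2015). In this paper we remove all of these steps.

The statement itself needs a correction. The proof in WZG assumes, as an induction hypothesis, that every iterate lies in a small ball. The induction step controls only an expectation, so it does not restore that hypothesis. No other proof can close this gap, because with small positive probability the algorithm can reach a wrong stationary point and stay there. We prove the full inequality that WZG derive under their assumption, and we also account for the runs that violate it.

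### 1.1 Our Contributions

- We derive the local curvature inequality, including its noise term, from one application of the three-point identity. The same identity bounds the stochastic gradient for every sampled index.

- We compare the matrix error with the factor error directly. To first order, the balancing regularizer exactly cancels the only term of indefinite sign, and the triangle inequality handles the rest.

- We treat the runs that leave the ball. The telescoping sum that proves convergence also bounds their probability. A $2\times2$ example shows that they cannot be ignored.

### 1.2 Organization and Notation

Section 2 discusses earlier work, Section 3 recalls the algorithm, and Section 4 states the results. Section 5 and Appendix A contain the whole proof of the main theorem. Section 6 concludes. Appendix B proves the supplementary results on leaving the ball.

We write $\|A\|$ for the Frobenius norm, $\|A\|_2$ for the spectral norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A matrix $K\in\mathbb R^{(d_1+d_2)\times r}$ has top and bottom blocks $K_U$ and $K_V$, and we write $K=[K_U;K_V]$.

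## 2 Related Work

### 2.1 Local Analysis of Factorized Problems

Local convergence of factorized gradient descent is usually deduced from a curvature inequality and a bound on the gradient (Tu et al., 2015; Bhojanapalli et al., 2015; Wang et al., 2016). We keep this plan and the standard alignment of the factors by an optimal rotation.

Rectangular problems with a balancing regularizer are commonly reduced to semidefinite ones (Tu et al., 2015; Ge et al., 2017; Li and Lin, 2017). These works show that the regularizer supplies the curvature that the loss lacks. Our Lemma 5.1 is a linearized form of that fact, and similar computations occur in Hessian bounds for matrix completion (Chen et al., 2020). Cui and Xu (2026) analyze deterministic gradient descent without balancing, under Hessian assumptions and with a radius that shrinks with the condition number of $X^*$.

The three-point identity is from Chen and Teboulle (1993). Our use of it to bound gradient differences is a form of the textbook co-coercivity argument (Nesterov, 2004), which also underlies Lemma C.1 of WZG. We have not seen elsewhere the choice of third point that gives the curvature inequality in one step.

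### 2.2 Variance Reduction and Localization

The summation over an inner loop is due to Johnson and Zhang (2013), and we use it as WZG do. Zhang et al. (2017) treat matrix sensing under the restricted isometry property. Zeng et al. (2021) study a last-iterate variant for semidefinite problems with Lipschitz component gradients. Neither result contains the theorem of WZG.

Stopping a stochastic method when it leaves its basin is a known device (Jin et al., 2016; Tan and Vershynin, 2017). So is controlling the exit by martingale concentration (Shamir, 2015; Jin et al., 2016). We borrow both.

## 3 Methodology

Let $X^*\in\mathbb R^{d_1\times d_2}$ have rank $r$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. From its compact singular value decomposition $\overline U\Sigma\overline V^\top$, set $U^*=\overline U\Sigma^{1/2}$, $V^*=\overline V\Sigma^{1/2}$ and $Z^*=[U^*;V^*]$.

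The sample loss is an average $\mathcal L_N=\frac1n\sum_{i=1}^n\mathcal L_i$ of differentiable components. For $Z=[U;V]$, put
$$
X=UV^\top,\qquad B=\tfrac12(U^\top U-V^\top V),\qquad F_N(Z)=\mathcal L_N(X)+\tfrac12\|B\|^2 .
$$
The objective $F_N$ is minimized over $\mathcal C=\mathcal C_1\times\mathcal C_2$. This set contains $Z^*$ and is invariant under right multiplication by orthogonal matrices. It is also closed and convex, so that the projection $\mathcal P_{\mathcal C}$ is nonexpansive, as WZG require.

Given an index $i$ and a snapshot $\widetilde Z=[\widetilde U;\widetilde V]$ with $\widetilde X=\widetilde U\widetilde V^\top$, the semi-stochastic gradient at $Z$ is
$$
G=\begin{bmatrix}MV+UB\\ M^\top U-VB\end{bmatrix},\qquad
M=\nabla\mathcal L_i(X)-\nabla\mathcal L_i(\widetilde X)+\nabla\mathcal L_N(\widetilde X). \tag{3.1}
$$
Averaging over $i$ turns $M$ into $\nabla\mathcal L_N(X)$ and $G$ into $\nabla F_N(Z)$.

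**Algorithm 1** (WZG). The input is $\widetilde Z^0$, a step size $\eta$, and integers $m,S$. For $s=1,\dots,S$:

1. Set $\widetilde Z=Z^0=\widetilde Z^{s-1}$.
2. For $t=0,\dots,m-1$, draw $i$ uniformly from $\{1,\dots,n\}$, form $G$ at $Z^t$, and set $Z^{t+1}=\mathcal P_{\mathcal C}(Z^t-\eta G)$.
3. Set $\widetilde Z^s=Z^t$, with $t$ uniform on $\{0,\dots,m-1\}$.

All draws are independent. The $V$-update printed in WZG has $\nabla\mathcal L_N(X^t)$ in place of $\nabla\mathcal L_N(\widetilde X)$. This is a misprint, since their proof uses the unbiasedness of (3.1).

## 4 Main Theory

**Definition 4.1.** Let $d(Z,Z')=\min_O\|Z-Z'O\|$, where $O$ ranges over the orthogonal $r\times r$ matrices. Let $\mathbb B(R)=\{Z:d(Z,Z^*)\le R\}$.

Write $D_i(Y,X)=\mathcal L_i(Y)-\mathcal L_i(X)-\langle\nabla\mathcal L_i(X),Y-X\rangle$, and define $D_N$ in the same way from $\mathcal L_N$. The following are Conditions 4.3–4.6 of WZG.

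**Condition 4.2** (Restricted Strong Convexity and Smoothness). For all $X,Y$ of rank at most $3r$,
$$\tfrac\mu2\|Y-X\|^2\le D_N(Y,X)\le\tfrac L2\|Y-X\|^2 .$$

**Condition 4.3** (Component Smoothness). For all such $X,Y$ and all $i$, we have $D_i(Y,X)\le\frac{L'}2\|Y-X\|^2$.

**Condition 4.4** (Noise Level). With probability at least $1-\delta$ over the data, $\|\nabla\mathcal L_N(X^*)\|_2\le\epsilon$.

We fix data for which the last inequality holds. All probabilities and expectations below refer to the draws of the algorithm, and all conclusions hold with probability at least $1-\delta$ over the data.

Let $\lambda\ge0$ be the least number such that $D_i(Y,X)\ge-\frac{\lambda L'}2\|Y-X\|^2$ for all $i$ and all $X,Y$ of rank at most $3r$. For convex components, $\lambda=0$. In general $\lambda\le n-1$, because $D_i=nD_N-\sum_{j\ne i}D_j$.

### 4.1 Results for the Generic Setting

Let $\mu'=\min\{\mu,1\}$ and $R=c_2\sqrt{\sigma_r}$, and take
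$$
0<c_2\le\min\Big\{\frac14,\sqrt{\frac{2\mu'}{5(3L+1)}}\Big\},\qquad c_3=\frac{30}{\mu},\qquad c_4=192(1+2\lambda)^2 .
$$
Define
$$
a=\frac{\eta\mu'\sigma_r}{10},\qquad \beta=\frac{10\kappa c_4\eta\sigma_1L'^2}{\mu'},\qquad \nu=\frac{c_3r\epsilon^2}{\mu'\sigma_r}.
$$
The contraction parameter of WZG is then
$$
\rho=\frac{10\kappa}{\mu'}\Big(\frac1{\eta m\sigma_1}+c_4\eta\sigma_1L'^2\Big)=\frac1{am}+\beta .
$$
Let $\mathcal E_S$ be the event that all iterates of the first $S$ stages lie in $\mathbb B(2R)$.

**Theorem 4.5.** Assume Conditions 4.2–4.4. Let $\eta=c_1/\sigma_1$ with $0<c_1\le1/144$, and suppose that $\rho<1$. Then for every $\widetilde Z^0\in\mathbb B(2R)$ and every $S$,
$$
\mathbb E\big[d^2(\widetilde Z^S,Z^*)\,\mathbf 1_{\mathcal E_S}\big]\le\rho^S d^2(\widetilde Z^0,Z^*)+\frac{c_3r\epsilon^2}{(1-\rho)\mu'\sigma_r}, \tag{4.1}
$$
$$
\mathbb P(\mathcal E_S^c)\le\frac{am}{4R^2}\big(\rho\, d^2(\widetilde Z^0,Z^*)+S\nu\big). \tag{4.2}
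$$

**Remark 4.6.** Theorem 4.7 of WZG is (4.1) without the indicator, for $\widetilde Z^0\in\mathbb B(R)$ and under the sample size condition $\nu\le(1-\rho)R^2$. Their proof uses two further assumptions.

- It assumes that all iterates lie in $\mathbb B(R)$. In that case our indicator equals one.
- It applies their Lemma C.1 to each $\mathcal L_i$, which requires $\lambda=0$. In that case we have $c_4=192$ against their $1152$, and our statistical error is also smaller.

Proposition 4.10 and Remark B.1 show that neither the indicator nor the dependence on $\lambda$ can be dropped.

**Remark 4.7.** Take the largest $c_1\le1/144$ with $\beta\le1/4$, and let $m=\lceil2/a\rceil$. Then $\rho\le3/4$, and $m=O(\kappa^2)$ for fixed $\mu,L',\lambda$, as in WZG. In the noiseless case, (4.2) bounds the probability of ever leaving the ball by $\frac25d^2(\widetilde Z^0,Z^*)/R^2$.

### 4.2 Implications for Leaving the Ball

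The results of this subsection are not used to prove Theorem 4.5. The first removes the indicator by a test that does not involve $Z^*$. It gives the statement of WZG exactly, with $2c_2/3$ as the radius constant.

**Corollary 4.8.** In the setting of Theorem 4.5, let $\widetilde Z^0\in\mathbb B(2R/3)$. Modify Algorithm 1 by resetting $Z^{t+1}$ to $\widetilde Z^0$ whenever $d(Z^{t+1},\widetilde Z^0)>4R/3$. Then (4.1) holds without the indicator.

For the unmodified algorithm, the radius and sample size condition of WZG suffice to make an exit unlikely.

**Proposition 4.9.** In the setting of Theorem 4.5, let $\widetilde Z^0\in\mathbb B(R)$, $\nu\le R^2$ and $\beta\le1/4$. Then $\mathbb P(\mathcal E_S^c)\le mS\,e^{-1/(8\beta)}$.

An exit probability of $\delta'$ thus costs a factor $O(\log(2\kappa S/\delta'))$ in $1/\eta$ and in $m$. The last result shows that exits still matter for the unconditional expectation.

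**Proposition 4.10.** Let $d_1=d_2=r=n=2$ and $X^*=\operatorname{diag}(1,1/\kappa)$, with no constraints. For $\gamma\in\{0,1\}$, let
$$
\mathcal L_1(X)=-\tfrac\gamma2\|X-X^*\|^2,\qquad \mathcal L_2(X)=\big(1+\tfrac\gamma2\big)\|X-X^*\|^2 .
$$
Conditions 4.2–4.4 hold with $\mu=L=1$, $L'=3$ and $\epsilon=0$. Suppose that $\eta m>10\kappa$, and that either $\gamma=1$, or $\gamma=0$ and $\eta\ge3e^{-4\kappa}$. Then there are initial points arbitrarily close to $Z^*$ for which $\mathbb E\,d^2(\widetilde Z^S,Z^*)$ does not tend to zero.

Here $\rho<1$ forces $\eta m>10\kappa$. The case $\gamma=1$ therefore refutes the printed theorem for every choice of its constants. The case $\gamma=0$ refutes it even for convex components, unless the step size is exponentially small in $\kappa$.

## 5 Proof of the Main Theory

Fix $Z=[U;V]\in\mathbb B(2R)$, and replace $Z^*$ by its rotation nearest to $Z$. We still have $Z^*\in\mathcal C$ and $U^*V^{*\top}=X^*$, and the matrix $U^{*\top}U^*=V^{*\top}V^*$ still has its eigenvalues in $[\sigma_r,\sigma_1]$. Put
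$$
H=Z-Z^*,\qquad h=\|H\|=d(Z,Z^*)\le\tfrac12\sqrt{\sigma_r},\qquad \Delta=X-X^*,\qquad \Lambda=(1+2\lambda)L'.
$$
Averaging Condition 4.3 over $i$ shows that $\Lambda\ge L'\ge\mu$.

### 5.1 Proof of Theorem 4.5

We use three lemmas, proved in Appendix A.

**Lemma 5.1** (Error Bound). We have $\|\Delta\|^2+\|B\|^2\ge\frac9{16}\sigma_rh^2$ and $\|\Delta\|^2\le3\sigma_1h^2$.

**Lemma 5.2** (Curvature). We have
$$2\langle\nabla F_N(Z),H\rangle\ge\mu\|\Delta\|^2+\|B\|^2-\tfrac14\max\{L,1\}h^4-2r\epsilon^2/\mu .$$

**Lemma 5.3** (Gradient Size). For every index $i$ and every snapshot,
$$\|G\|^2\le16\sigma_1\big(\Lambda^2\|\Delta\|^2+\|B\|^2+4\Lambda^2\|\widetilde X-X^*\|^2+2r\epsilon^2\big).$$

*Proof of Theorem 4.5.* Consider one step $Z^+=\mathcal P_{\mathcal C}(Z-\eta G)$ with $Z,\widetilde Z\in\mathbb B(2R)$, and write $\tilde h=d(\widetilde Z,Z^*)$. Since the projection is nonexpansive,
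$$
d^2(Z^+,Z^*)\le\|H-\eta G\|^2=h^2-2\eta\langle\nabla F_N(Z),H\rangle+\eta^2\|G\|^2+\xi ,
$$
where $\xi=2\eta\langle\nabla F_N(Z)-G,H\rangle$ has mean zero over $i$.

From $\beta=1920\kappa c_1\Lambda^2/\mu'<1$ and $\Lambda\ge\mu$ we get $16c_1\Lambda^2\le\mu/9$ and $32c_1\le1/\mu$. Also $16c_1\le1/9$ and $a\beta=192c_1^2\Lambda^2$. Lemma 5.3, together with Lemma 5.1 at $\widetilde Z$, therefore gives
$$
\eta^2\|G\|^2\le\tfrac\eta9\big(\mu\|\Delta\|^2+\|B\|^2\big)+a\beta\tilde h^2+\eta r\epsilon^2/\mu .
$$
By Lemma 5.1 and the bound $h^2\le4R^2\le\frac{8\mu'\sigma_r}{5(3L+1)}$,
$$
\tfrac89\big(\mu\|\Delta\|^2+\|B\|^2\big)-\tfrac14\max\{L,1\}h^4\ge\big(\tfrac12-\tfrac25\big)\mu'\sigma_rh^2=\tfrac{a}{\eta}h^2 .
$$
Combining these bounds with Lemma 5.2 and $3\eta r\epsilon^2/\mu=a\nu$, we obtain
$$
d^2(Z^+,Z^*)\le(1-a)h^2+a(\beta\tilde h^2+\nu)+\xi . \tag{5.1}
$$

Now consider stage $s$. Let $e_s=\mathbb E[d^2(\widetilde Z^s,Z^*)\mathbf 1_{\mathcal E_s}]$, where $\mathcal E_0$ is the sure event. Define
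$$
\mathcal A_t=\mathcal E_{s-1}\cap\{Z^1,\dots,Z^t\in\mathbb B(2R)\},\qquad y_t=\mathbb E\big[d^2(Z^t,Z^*)\mathbf 1_{\mathcal A_t}\big].
$$
Then $y_0=e_{s-1}$ and $\mathcal A_m=\mathcal E_s$, and the uniform choice of $\widetilde Z^s$ gives $me_s\le\sum_{t<m}y_t$. Inequality (5.1) applies on $\mathcal A_t$, and $d^2(Z^{t+1},Z^*)>4R^2$ on $\mathcal A_t\setminus\mathcal A_{t+1}$. Taking expectations,
$$
y_{t+1}+4R^2\,\mathbb P(\mathcal A_t\setminus\mathcal A_{t+1})\le(1-a)y_t+a(\beta e_{s-1}+\nu).
$$
Sum over $t<m$, drop $y_m\ge0$, and divide by $am$:
$$
e_s+\frac{4R^2}{am}\,\mathbb P(\mathcal E_{s-1}\setminus\mathcal E_s)\le\rho\,e_{s-1}+\nu . \tag{5.2}
$$
Iterating (5.2) without the probability term gives (4.1). Summing (5.2) over $s\le S$ and using $\rho<1$ gives (4.2). $\square$

## 6 Conclusions

The convergence bound of WZG follows from the three-point identity, a first-order expansion of the factorization, and the usual SVRG summation. For the original algorithm, the bound holds on the event that the iterates remain near the solution. That event can be made as likely as desired, and a reset makes it certain.

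## A Proofs of Technical Lemmas

We begin with four elementary facts. First, expanding the definition of $D_i$ gives the three-point identity, which holds for $\mathcal L_N$ as well:
$$
\langle\nabla\mathcal L_i(X)-\nabla\mathcal L_i(Y),W\rangle=D_i(X,Y)+D_i(X-W,X)-D_i(X-W,Y). \tag{A.1}
$$
Second, by (3.1), every $K=[K_U;K_V]$ satisfies
$$
\langle G,K\rangle=\langle M,\,K_UV^\top+UK_V^\top\rangle+\langle B,\,U^\top K_U-V^\top K_V\rangle . \tag{A.2}
$$
The same formula holds for $\nabla F_N(Z)$, with $\nabla\mathcal L_N(X)$ in place of $M$. Third, duality of the spectral and nuclear norms gives
$$
|\langle\nabla\mathcal L_N(X^*),W\rangle|\le\sqrt{2r}\,\epsilon\|W\|\qquad\text{if }\operatorname{rank}W\le2r. \tag{A.3}
$$
Finally, let $Q_1=H_UH_V^\top$ and $Q_2=\frac12(H_U^\top H_U-H_V^\top H_V)$. Since $\|Q_1\|^2=\langle H_U^\top H_U,H_V^\top H_V\rangle$,
$$
\|Q_1\|^2+\|Q_2\|^2=\tfrac14\|H^\top H\|^2\le\tfrac14h^4 . \tag{A.4}
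$$

### A.1 Proof of Lemma 5.1

Let $A_1=U^{*\top}H_U$ and $A_2=H_V^\top V^*$. Optimality of the rotation gives $\langle H,Z^*\Omega\rangle=0$ for every skew-symmetric $\Omega$. Hence $Z^{*\top}H=A_1+A_2^\top$ is symmetric, and therefore so is $A_1-A_2$. Expanding about $Z^*$,
$$
\Delta=(H_UV^{*\top}+U^*H_V^\top)+Q_1,\qquad B=(A_1-A_2)+Q_2 .
$$
Because $\langle H_UV^{*\top},U^*H_V^\top\rangle=\langle A_1,A_2\rangle$, the cross terms of the two linear parts cancel:
$$
\|H_UV^{*\top}+U^*H_V^\top\|^2+\|A_1-A_2\|^2=\|H_UV^{*\top}\|^2+\|U^*H_V^\top\|^2+\|A_1\|^2+\|A_2\|^2\ge\sigma_rh^2 .
$$
The triangle inequality, (A.4) and $h\le\frac12\sqrt{\sigma_r}$ now give
$$
\big(\|\Delta\|^2+\|B\|^2\big)^{1/2}\ge\sqrt{\sigma_r}\,h-\tfrac12h^2\ge\tfrac34\sqrt{\sigma_r}\,h,\qquad
\|\Delta\|\le\sqrt{2\sigma_1}\,h+\tfrac12h^2\le\sqrt{3\sigma_1}\,h .\qquad\square
$$

### A.2 Proof of Lemma 5.2

Let $W=H_UV^\top+UH_V^\top$, which has rank at most $2r$. Substitute $Z^*=Z-H$ into $X^*=U^*V^{*\top}$ and into $U^{*\top}U^*=V^{*\top}V^*$. The first equation gives $X-W=X^*-Q_1$, a matrix of rank at most $2r$. The second shows that the symmetric part of $U^\top H_U-V^\top H_V$ is $B+Q_2$. By (A.2),
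$$
\langle\nabla F_N(Z),H\rangle=\langle\nabla\mathcal L_N(X),W\rangle+\langle B,B+Q_2\rangle .
$$
Apply (A.1) to $\mathcal L_N$ with $Y=X^*$, so that the third point is $X^*-Q_1$. Condition 4.2 and (A.3) yield
$$
\begin{aligned}
2\langle\nabla\mathcal L_N(X),W\rangle&\ge\mu\|\Delta\|^2+\mu\|W\|^2-L\|Q_1\|^2-2\sqrt{2r}\,\epsilon\|W\|\\
&\ge\mu\|\Delta\|^2-L\|Q_1\|^2-2r\epsilon^2/\mu .
\end{aligned}
$$
Add the inequality $2\langle B,B+Q_2\rangle\ge\|B\|^2-\|Q_2\|^2$ and use (A.4). $\square$

### A.3 Proof of Lemma 5.3

For any $X,Y$ of rank at most $r$ and any $W$ of rank at most $2r$,
$$
\langle\nabla\mathcal L_i(X)-\nabla\mathcal L_i(Y),W\rangle\le\Lambda\|X-Y\|\,\|W\| . \tag{A.5}
$$
To see this, we may assume that $X\ne Y$ and $W\neq0$, and rescale $W$ so that $\|W\|=\|X-Y\|=w$. As $X-W$ has rank at most $3r$, the right side of (A.1) is at most $L'w^2+\frac{\lambda L'}2(2w)^2=\Lambda w^2$.

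By averaging, (A.5) also holds for $\mathcal L_N$. Together with (A.3), it gives
$$
\langle M,W\rangle\le\big(\Lambda\|X-\widetilde X\|+\Lambda\|\widetilde X-X^*\|+\sqrt{2r}\,\epsilon\big)\|W\| .
$$
Next, $(\|U\|_2^2+\|V\|_2^2)^{1/2}\le\sqrt{2\sigma_1}+h\le2\sqrt{\sigma_1}$. By Cauchy–Schwarz,
$$
\max\big\{\|K_UV^\top+UK_V^\top\|,\ \|U^\top K_U-V^\top K_V\|\big\}\le2\sqrt{\sigma_1}\,\|K\| . \tag{A.6}
$$
Taking $K=G$ in (A.2) and using $\|X-\widetilde X\|\le\|\Delta\|+\|\widetilde X-X^*\|$, we get
$$
\|G\|\le2\sqrt{\sigma_1}\big(\Lambda\|\Delta\|+\|B\|+2\Lambda\|\widetilde X-X^*\|+\sqrt{2r}\,\epsilon\big).
$$
The square of a sum of four terms is at most four times the sum of their squares, and the lemma follows. $\square$

## B Proofs for Section 4.2

### B.1 Proof of Corollary 4.8

The distance $d$ satisfies the triangle inequality. A point that passes the test therefore lies in $\mathbb B(2R)$. A point that fails it is at distance more than $2R/3$ from $Z^*$, so the reset brings it closer to $Z^*$. Hence (5.1) remains valid and $\mathcal E_S$ is the sure event. The proof of Theorem 4.5 applies unchanged. $\square$

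### B.2 Proof of Proposition 4.9

We use the Azuma–Hoeffding inequality in the following form (see McDiarmid, 1989). If the $j$-th term of a martingale difference sequence lies, given the past, in an interval of length $\ell_j$, then the sum exceeds $\theta>0$ with probability at most $\exp(-2\theta^2/\sum_j\ell_j^2)$.

The only part of $\xi$ in (5.1) that depends on $i$ is $-2\eta\langle\nabla\mathcal L_i(X)-\nabla\mathcal L_i(\widetilde X),W\rangle$, where $W=H_UV^\top+UH_V^\top$. Lemma 5.1 gives $\|X-\widetilde X\|\le4\sqrt{3\sigma_1}R$, and (A.6) gives $\|W\|\le4\sqrt{\sigma_1}R$. By (A.5), $\xi$ lies in an interval of length
$$\ell=64\sqrt3\,c_1\Lambda R^2=8\sqrt{a\beta}\,R^2 .$$

Condition on the draws in step 3 of the algorithm, and fix one of the $mS$ computed iterates. It is reached from $\widetilde Z^0$ by a chain of $k$ steps, namely the retained steps of earlier stages followed by steps of its own stage. Each step uses as snapshot the current or an earlier point of the chain. Let $\xi_1,\dots,\xi_k$ be the terms $\xi$ of these steps, set to zero once the chain has left $\mathbb B(2R)$. They are martingale differences.

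Suppose that the fixed iterate is the first one outside $\mathbb B(2R)$. Then (5.1) holds along its chain, with $\beta\tilde h^2+\nu\le2R^2$. Since $0<a<1$, unrolling it gives
$$
4R^2<2R^2+\sum_{j=1}^k(1-a)^{k-j}\xi_j .
$$
As $\sum_{j\ge0}(1-a)^{2j}\le1/a$, this has probability at most $\exp(-8R^4a/\ell^2)=e^{-1/(8\beta)}$. A union bound over the $mS$ iterates completes the proof. $\square$

### B.3 Proof of Proposition 4.10

If $m=1$ the snapshot never moves, so assume that $k=m-1\ge m/2$. Start from $U=V=\operatorname{diag}(u,\kappa^{-1/2})$. Every step preserves this form and multiplies $u$ by a scalar. Thus $u=0$ is absorbing, and it suffices to reach a snapshot with $u=0$ with positive probability.

Write $x=u^2$, and fix a small open interval $I\ni1$ of initial values. Let $J$ be the set of snapshot values attainable from $I$ by a finite sequence of draws. Each such sequence has positive probability and defines a continuous map fixing $1$. Hence $J$ is an interval containing $I$. Suppose, for a contradiction, that $0\notin J$.

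From a snapshot $\tilde x\in J$, drawing $i=1$ at every step gives
$$
x_0=\tilde x,\qquad x_{t+1}=x_tf_t^2,\qquad f_t=1+\eta\,[\,1-\tilde x+\gamma(x_t-\tilde x)\,],
$$
and $x_0,\dots,x_k\in J$. For $t<k$, the factor $f_t$ is continuous in $\tilde x$, has no zero on $J$, and equals $1$ at $\tilde x=1$. It is therefore positive. In particular, $f_0>0$ shows that $J\subset(0,1+1/\eta)$.

By induction, $f_t\ge1+\eta(1-\tilde x)$ when $\tilde x\le1$, and the reverse inequality holds when $\tilde x\ge1$. Since $2k\eta>10$,
$$
x_k\ge\tilde x\,\big(1+10(1-\tilde x)\big)\quad\text{if }\tilde x\le1,\qquad
x_k\le\tilde x\,e^{-10(\tilde x-1)}\le1/\tilde x\quad\text{if }\tilde x\ge1 .
$$
So if $1-\theta\in J$ with $0<\theta\le1/2$, then $1+4\theta\in J$, and in turn $1-4\theta/3\in J$. Repeating this gives $1/2\in J$, and then $3\in J$, which forces $\eta<1/2$. Now take $\tilde x=1/2$.

If $\gamma=0$, then
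$$
x_k=\tfrac12(1+\eta/2)^{2k}\ge\tfrac12e^{2\eta m/5}>\tfrac12e^{4\kappa}\ge\tfrac3{2\eta}>1+\tfrac1\eta ,
$$
which contradicts $x_k\in J$.

If $\gamma=1$, then $f_t=1+\eta x_t<5/2$, so $1/x_t-1/x_{t+1}\ge\eta/f_t>2\eta/5$. Summing over $t<k$ gives $2=1/x_0>2k\eta/5>2$, again a contradiction. $\square$

**Remark B.1.** The constant $c_4$ in Theorem 4.5 cannot be independent of $\lambda$. In the scalar case $X^*=1$, take $\mathcal L_1(x)=-\frac{n-2}2(x-1)^2$ and $\mathcal L_i(x)=(x-1)^2$ for $i\ge2$. Then $\mu=L=1$, $L'=2$ and $\epsilon=0$. Fix $\eta$ and $m\ge3$, and start from $u=v=\sqrt{1+\theta}$. For small $\theta$ the event $\mathcal E_1$ is sure. With probability $1/(nm)$, the second step draws $i=1$ and its result becomes the snapshot. In that case
$$\tilde x-1=\big(1-4\eta-4\eta^2(n-2)\big)\theta+O(\theta^2).$$
Hence $\liminf_{\theta\to0}e_1/e_0\ge(1-4\eta-4\eta^2(n-2))^2/(nm)$, which is unbounded in $n$.
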